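# Uniform Convergence That No Approximation Can Speed Up, and Margins in Uniformly Convex Spaces

Claude

*Autonomous unpublished manuscript*

ABSTRACT

For every possible rate of uniform convergence of empirical means, we construct a class of functions such that the class has this rate and no class that approximates it, however coarsely, has a faster one. For polynomial rates, the class can be the set of linear functionals of norm at most one on the unit ball of a uniformly convex Banach space. The same method shows that a binary class has finite Littlestone dimension if and only if it is linearly separable with a margin in some uniformly convex space. As an application, we answer a question of Pisier by exhibiting a superreflexive space that is not a subquotient of any $\theta$-Hilbertian space.

## 1. Introduction

Throughout, $[m]=\{1,\dots,m\}$, the variables $\sigma_1,\sigma_2,\dots$ are independent uniform signs, and $B_X$ is the unit ball of a real Banach space $X$. A *class* is a set $F$ of real functions on a set $Q$. We measure its rate of uniform convergence by

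$$\Delta_n(F)=\sup_\mu\ \mathbf E\sup_{f\in F}\Big|\frac1n\sum_{t=1}^n f(q_t)-\int f\,d\mu\Big|,$$

where $\mu$ ranges over finitely supported distributions on $Q$ and the $q_t$ are drawn independently from $\mu$. We also use the Rademacher average

$$R_n(F)=\sup_{q_1,\dots,q_n\in Q}\ \mathbf E\sup_{f\in F}\Big|\frac1n\sum_{t=1}^n\sigma_tf(q_t)\Big|.$$

Symmetrization gives $\Delta_n(F)\le 2R_n(F)$. The classical bounds on these quantities rest on the following result.

**Theorem 1.1 ([Sau72]):** *A class $F\subseteq\{0,1\}^Q$ of VC-dimension at most $d$ has at most $(1+|S|)^d$ restrictions to each finite $S\subseteq Q$.*

Haussler and Long [HL91] extended Sauer's lemma to multivalued functions and deduced rapid convergence for bounded classes of finite pseudo dimension. They pointed out that none of their dimensions has to be finite for rapid convergence, and asked what does govern the rate. It was later shown that a bounded class has $\Delta_n(F)\to0$ exactly when its fat-shattering dimension is finite at every scale [ABCH97].

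The usual examples of slow convergence suggest that a simple sufficient condition might still be necessary *up to approximation*. A Hölder ball on a cube can converge slowly, but it has a finite net in the supremum norm. For another example, let $L(X)$ be the class of functionals in $B_{X^*}$, viewed as functions on $B_X$. For $1<p<2$, the class $L(L_p)$ has the slow rate $n^{1/p-1}$. Yet by complex interpolation it lies within any prescribed uniform distance of a class of bounded Hilbert space inner products, whose rate is $n^{-1/2}$. We show that these examples are misleading.

Say that $G$ *$\delta$-approximates* $F$ if for each $f\in F$ and each finitely supported distribution $\mu$, some $g\in G$ has $\int|f-g|\,d\mu\le\delta$. This is weaker than approximation in the supremum norm. It holds for the hypothesis space of any algorithm that learns $F$ with error $\delta$. If $F$ has values in $[-1,1]$, then the shrunken class $(1-\delta)F$ always $\delta$-approximates $F$.

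A *rate* is a nonincreasing sequence $r(n)$ with $r(1)=1$ such that $\sqrt n\,r(n)$ is nondecreasing. Up to constant factors, $R_n(F)$ is a rate for every bounded nonzero class. Indeed, $R_n$ is nonincreasing, and repeating each point $m$ times gives $R_{mn}\ge R_n/\sqrt{2m}$.

**Theorem 1.2:** *For every rate $r$ there is a class $F$ of $[-1,1]$-valued functions on a countable set with*
$$r(n)/2\le R_n(F)\le 6r(n)$$
*such that, for all $n$, all $\delta\in[0,1]$ and every $G$ that $\delta$-approximates $F$,*
$$\Delta_n(G)\ge\frac{1-\delta}{4}\,r(n)\qquad\text{and}\qquad R_n(G)\ge(1-\delta)\Big(R_n(F)-\frac5{\sqrt n}\Big).$$

Thus shrinking is the best way to approximate $F$, up to an additive $5/\sqrt n$. In particular, the classes with rate $n^{-1/2}$ are not dense among the uniformly convergent classes. More generally, we have the following.

**Corollary 1.3:** *Let $\dim$ be any map from classes to $\{0,1,\dots,\infty\}$ such that $\sup\{\Delta_n(G):\dim G\le d\}\to0$ for each finite $d$. Then some $[-1,1]$-valued class $F$ with $\Delta_n(F)\to0$ is not $\delta$-approximated by any class of finite dimension, for any $\delta<1$.*

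Proof: By diagonalization, choose a nonincreasing $r_0(n)\to0$ with $r_0(1)=1$ such that each of these suprema is $o(r_0(n))$. Then $r(n)=\max_{k\le n}r_0(k)\sqrt{k/n}$ is a rate, tends to zero, and is at least $r_0(n)$. Apply Theorem 1.2. □

The same phenomenon occurs for linear functionals on spaces with very regular geometry.

**Theorem 1.4:** *Let $0<\alpha<1/2$ and $0\le\delta<1$. There are a uniformly convex Banach space $X$ and constants $c,C>0$ such that $\Delta_n(L(X))\le Cn^{-\alpha}$, while every $G$ that $\delta$-approximates $L(X)$ has $\Delta_n(G)\ge cn^{-\alpha}$ for all $n$.*

Our way of building this space also characterizes a combinatorial dimension. The *Littlestone dimension* $\mathrm{Ldim}(F)$ of $F\subseteq\{0,1\}^Q$ [Lit88] is defined by recursion. We have $\mathrm{Ldim}(F)\ge0$ if and only if $F$ is nonempty. We have $\mathrm{Ldim}(F)\ge j+1$ if and only if, for some $q$, both $\{f\in F:f(q)=0\}$ and $\{f\in F:f(q)=1\}$ have dimension at least $j$. Equivalently, it is the largest depth of a complete binary tree of points in which every branch is realized by a member of $F$. It is at least the VC-dimension, and it is finite exactly when $F$ can be learned online with a bounded number of mistakes.

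**Theorem 1.5:** *For $F\subseteq\{0,1\}^Q$ the following are equivalent.*

1. *$\mathrm{Ldim}(F)$ is finite.*
2. *There are a uniformly convex space $X$ and bounded families $x_q\in X$, $\varphi_f\in X^*$ with $f(q)=\varphi_f(x_q)$ for all $f,q$.*
3. *There are a uniformly convex space $X$, a number $\gamma>0$, and families $x_q\in B_X$, $\varphi_f\in B_{X^*}$ with $(2f(q)-1)\varphi_f(x_q)\ge\gamma$ for all $f,q$.*

The work closest to Theorem 1.2 concerns partial binary classes that have no completion of finite VC-dimension [AHHM21] [CHHH23] [BKT26] [MSY26]. Those results treat binary completions at a single scale. The two-sided counting argument of [MSY26] is akin to the case $N=2$ of our Lemma 2.3.

Theorem 1.5 has weaker predecessors. A representation in a *reflexive* space follows from [DFJP74]. Uniformly convex regularizers for online learning are constructed in [SST11], but there, as for the uniformly convexifying operators of [Bea76], size is measured in one norm and convexity in another. Here a single norm does both jobs. Hilbert space does not suffice, as Section 3 shows. Ashlagi, Livni, Moran and Waknine [ALMW26] asked whether margin-based learning always reduces to linear classification in a suitable Banach space, and gave a real valued counterexample. Theorem 1.5 gives a positive answer for all online learnable binary classes.

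## 2. Proofs of the results

We first construct the class of Theorem 1.2. For each $k\ge1$, put
$$N=N_k=\max\{2,\lceil1/r(k)\rceil\},$$
so that $1/r(k)\le N_k\le2/r(k)$. Let $A=\{-1,1\}^k$ and $B=[k]\times\{-1,1\}$, and define $T:A\times B\to\{-1,1\}$ by
$$T(\xi,(i,s))=s\,\xi_i .$$
Identify $A$ and $B$ with arbitrary subsets of a large enough finite field $\mathbb F$. Let $W$ be the space of arrays $(u_{ij})$ over $\mathbb F$, indexed by ordered pairs of *distinct* $i,j\in[N]$.

Let $Q_k=B^N\times W$. For each $\pi=(a,u)\in A^N\times W$, let
$$D_\pi=\{(b,v)\in Q_k:\ u_{ij}+v_{ij}=a_ib_j\ \text{ for all } i\ne j\}.$$
Let $Q$ be the disjoint union of the sets $Q_k$. Define $f_\pi$ to be zero on $Q\setminus D_\pi$, and put
$$f_\pi(b,v)=\frac1N\sum_{j=1}^NT(a_j,b_j)\qquad\text{for }(b,v)\in D_\pi .$$
The class $F$ consists of all the $f_\pi$, for all $k$.

The points of $D_\pi$ are parametrized by $b\in B^N$. A *line of direction $i$* is a subset of some $D_\pi$ obtained by fixing $b_j$ for all $j\ne i$. A *flat* is a line, a single point, or the empty set.

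**Lemma 2.1:**

(a) *Two distinct points lie on at most one line. If $D_\pi$ contains two points of a line, it contains the whole line.*

(b) *If $\pi\ne\pi'$, then $D_\pi\cap D_{\pi'}$ is a flat.*

(c) *On a line $\ell\subseteq D_\pi$ of direction $i$, we have $f_\pi(b,v)=c+T(a_i,b_i)/N$, where $c$ depends only on $\pi$ and $\ell$, and $|c|\le1$.*

Proof: Each line is the intersection of $Q_k$ with an affine line of $\mathbb F^N\times W$, and each $D_\pi$ is the intersection of $Q_k$ with an affine subspace. This gives (a). Part (c) follows from the definition of $f_\pi$.

For (b), we may assume that $\pi=(a,u)$ and $\pi'=(a',u')$ belong to the same $k$. A point $(b,v)\in D_\pi$ lies in $D_{\pi'}$ if and only if
$$(a_i-a_i')\,b_j=u_{ij}-u'_{ij}\qquad\text{for all }i\ne j.$$
If $a=a'$ there is no solution. If $a$ and $a'$ differ in two or more coordinates, then every $b_j$ is determined. If they differ only in coordinate $i$, the equations determine $b_j$ for $j\ne i$ and do not involve $b_i$. □

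A set that lies in no flat has a subset of at most three points that lies in no flat. By (b), at most one $D_\pi$ contains these points.

Now define
$$\gamma_k(n)=\max_{m_1+\dots+m_k=n}\ \sum_{i=1}^k\mathbf E|\sigma_1+\dots+\sigma_{m_i}|,\qquad \beta(n)=\sup_k\frac{\gamma_k(n)}{nN_k},$$
where the $m_i$ are nonnegative integers. The function $\gamma_k$ is nondecreasing, $\gamma_k(k)=k$, and $\gamma_k(n)\le\min\{n,\sqrt{kn}\}$. The two monotonicity properties of $r$ therefore give
$$r(n)/2\le1/N_n\le\beta(n)\le r(n).\tag{2.1}$$

**Lemma 2.2:** $R_n(F)\le\beta(n)+5/\sqrt n$.

Proof: Fix $q_1,\dots,q_n$, and let $\nu(U)$ count the indices $t$ with $q_t\in U$. For each $\pi$, choose a line $\ell_\pi\subseteq D_\pi$ maximizing $\nu$, and put $n_\pi=\nu(D_\pi\setminus\ell_\pi)$. From each line $\ell$, remove a point maximizing $\nu$. Call the rest $\ell^-$, and put $n_\ell=\nu(\ell^-)$.

Removing any flat from $D_\pi$ leaves at least $n_\pi$ indices. Choosing indices one at a time, we therefore find at least $n_\pi^3$ ordered triples whose points lie in $D_\pi$ but in no flat. Each such triple determines $\pi$. Likewise, at least $n_\ell^2$ ordered pairs of indices give two distinct points of $\ell$, and each such pair determines $\ell$. Hence
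$$\sum_\pi n_\pi^3\le n^3,\qquad\sum_\ell n_\ell^2\le n^2.\tag{2.2}$$

By Lemma 2.1(c),
$$\Big|\sum_t\sigma_tf_\pi(q_t)\Big|\le|U_\pi|+|V_{\ell_\pi}|+V'_{\ell_\pi}+\max_q\Big|\sum_{t:\,q_t=q}\sigma_t\Big|,$$
where
$$U_\pi=\sum_{q_t\in D_\pi\setminus\ell_\pi}\sigma_tf_\pi(q_t),\qquad V_\ell=\sum_{q_t\in\ell^-}\sigma_t,\qquad V'_\ell=\frac1{N_k}\max_{\xi\in A}\sum_{q_t\in\ell^-}\sigma_tT(\xi,b_i(q_t))$$
for a line $\ell\subseteq Q_k$ of direction $i$.

We have $\mathbf EU_\pi^6\le15n_\pi^3$ and $\mathbf EV_\ell^4\le3n_\ell^2$. Also $\mathbf EV'_\ell\le\gamma_k(n)/N_k\le n\beta(n)$. Changing one sign changes $V'_\ell$ by at most $1$, so McDiarmid's inequality gives $\mathbf{Pr}(V'_\ell-\mathbf EV'_\ell\ge x)\le e^{-2x^2/n_\ell}$. It follows that $\mathbf E(V'_\ell-\mathbf EV'_\ell)_+^4\le n_\ell^2/2$.

Apply the inequality $\mathbf E\max_j|Z_j|\le(\sum_j\mathbf E|Z_j|^m)^{1/m}$ to the four terms, with $m=6,4,4,2$. Using (2.2), we obtain
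$$\mathbf E\sup_\pi\Big|\sum_t\sigma_tf_\pi(q_t)\Big|\le n\beta(n)+\big(15^{1/6}+3^{1/4}+2^{-1/4}+1\big)\sqrt n\le n\beta(n)+5\sqrt n.\quad\square$$

The lower bound uses the hybrid argument familiar from cryptography.

**Lemma 2.3:** *If $G$ $\delta$-approximates $F$, where $0\le\delta\le1$, then*
$$R_n(G)\ge(1-\delta)\beta(n)\qquad\text{and}\qquad\Delta_n(G)\ge(1-1/e)(1-\delta)/N_n.$$

Proof: Fix $k$. For $\omega\in\{-1,1\}^N$, let $P_\omega$ be the uniform distribution on the pairs $(\pi,q)$ with $q\in D_\pi$ and $T(a_j,b_j)=\omega_j$ for all $j$. Write $P_+$ and $P_-$ for the two constant vectors $\omega$. Then $f_\pi(q)=\pm1$ under $P_\pm$.

For each $\pi$, choose $g_\pi\in G$ within $\delta$ of $f_\pi$ under the conditional law of $q$ given $\pi$ in $(P_++P_-)/2$. Let $H(\omega)$ be the mean of $g_\pi(q)$ under $P_\omega$. Then $H(+)-H(-)\ge2(1-\delta)$. Changing one coordinate at a time, we find $\omega,\omega'$ that differ only in some coordinate $j$, with $\omega_j=1$ and
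$$H(\omega)-H(\omega')\ge2(1-\delta)/N.$$
Since $T$ takes each value equally often, $(P_\omega+P_{\omega'})/2$ is uniform on its support. Under this distribution, $T(a_j,b_j)g_\pi(q)$ has mean at least $(1-\delta)/N$.

Partition the support by fixing $a_i$, $b_i$ and all $u_{il}$ for $i\ne j$, together with all $v_{jl}$. In one part, $\xi=a_j\in A$ and $\zeta=b_j\in B$ are free. The remaining coordinates are
$$u_{jl}=\xi\, b_l-v_{jl}\quad(l\ne j),\qquad v_{il}=a_ib_l-u_{il}\quad(i\ne j,\ l\ne i).$$
Thus $\pi$ depends only on $\xi$, and $q$ depends only on $\zeta$. Choosing the best part, we get functions $g_\xi\in G$ and points $q(\zeta)$ with
$$\kappa:=\mathbf E_{\xi,\zeta}\ T(\xi,\zeta)\,g_\xi(q(\zeta))\ge(1-\delta)/N_k,\tag{2.3}$$
where $\xi$ and $\zeta$ are uniform and independent.

To bound $R_n(G)$, take $m_1,\dots,m_k$ attaining $\gamma_k(n)$, in a uniformly random order, and take independent uniform signs $s_i$. Form a sample with $m_i$ copies of $q(i,s_i)$. Write the sum of the $\sigma_t$ over these copies as $e_iM_i$, where $M_i\ge0$ and $e_i$ is a sign, chosen by a fair coin if $M_i=0$. Put $\xi_i=s_ie_i$. Then $(\xi,s)$ is uniform and independent of $(M_i)$, and $\mathbf EM_i=\gamma_k(n)/k$. Therefore
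$$\mathbf E\sum_t\sigma_tg_\xi(q_t)=\mathbf E\sum_iM_i\,T(\xi,(i,s_i))\,g_\xi(q(i,s_i))=\gamma_k(n)\,\kappa .$$
Together with (2.3), this proves the first inequality.

To bound $\Delta_n(G)$, take $k=n$ and draw the points $q(i_t,s_t)$ with $(i_t,s_t)$ uniform in $B$. Put
$$h(\xi,i)=\tfrac12\big(g_\xi(q(i,1))-g_\xi(q(i,-1))\big).$$
Reversing all the $s_t$ preserves the law of the sample. Comparing the two empirical means gives
$$\Delta_n(G)\ge\mathbf E\max_\xi\frac1n\sum_ts_t\,h(\xi,i_t).$$
Let $\xi_i$ be the sign $s_t$ at the first $t$ with $i_t=i$, or a fair coin if there is no such $t$. Then $\xi$ is uniform and independent of $(i_t)$, and repeated indices contribute mean zero. Every $i$ occurs with the same probability, which is at least $1-1/e$. Since $\kappa=\frac1n\sum_i\mathbf E\,\xi_ih(\xi,i)$, we get $\Delta_n(G)\ge(1-1/e)\kappa$. □

Theorem 1.2 follows from (2.1) and Lemmas 2.2 and 2.3, since $r(n)\ge n^{-1/2}$ and $F$ $0$-approximates itself.

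For the remaining theorems we need some facts about Banach spaces. A space is superreflexive if and only if it has an equivalent uniformly convex norm [Enf72]. This property passes to the dual, and from $E$ to $\ell_\rho(I;E)$ for $1<\rho<\infty$. Our spaces will be *twisted sums*, in the following sense.

**Theorem 2.4 ([ELP75] [Kal78] [KP79]):** *Let $Y$ and $Z$ be superreflexive Banach spaces, with $Z$ contained in a vector space $\widetilde Z$. Let $\Omega:Y\to\widetilde Z$ satisfy $\Omega(ty)=t\,\Omega(y)$ for real $t$, and*
$$\|\Omega(y+y')-\Omega(y)-\Omega(y')\|_Z\le C(\|y\|+\|y'\|).\tag{2.4}$$
*Then $X=\{(y,w)\in Y\times\widetilde Z:\ w-\Omega(y)\in Z\}$ is a vector space, and $\|y\|+\|w-\Omega(y)\|_Z$ is equivalent to a complete superreflexive norm on $X$.*

Here (2.4) includes the requirement that the vector on the left belongs to $Z$. The expression in the theorem is a complete quasi-norm with subspace $Z$ and quotient $Y$ [KP79]. It is equivalent to a norm because $Y$ and $Z$ are B-convex [Kal78], and superreflexivity is a three-space property [ELP75].

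Let $\tau_n(Y)$ be the supremum of $(\mathbf E\|\sum_{t\le n}\sigma_ty_t\|^2)^{1/2}$ over $y_t\in B_Y$. Recall that $Z$ has *type* $p\in(1,2]$ if $(\mathbf E\|\sum\sigma_tz_t\|^2)^{1/2}\le C(\sum\|z_t\|^p)^{1/p}$ for all finite sequences. The next estimate is the usual dyadic one for twisted sums.

**Lemma 2.5:** *In Theorem 2.4, suppose that $Z$ has type $p$ and $\tau_n(Y)=O(n^\eta)$, where $\eta\ne1/p$. Then $\tau_n(X)=O(n^{\max\{\eta,1/p\}})$.*

Proof: Assume that $n$ is a power of two, and let $(y_t,w_t)\in B_X$. For a dyadic block $J\subseteq[n]$, put $y_J=\sum_{t\in J}\sigma_ty_t$. If $J$ has halves $J'$ and $J''$, put $z_J=\Omega(y_J)-\Omega(y_{J'})-\Omega(y_{J''})$. Then
$$\sum_t\sigma_tw_t-\Omega(y_{[n]})=\sum_t\sigma_t\big(w_t-\Omega(y_t)\big)-\sum_{m=1}^{\log_2n}\ \sum_{|J|=2^m}z_J .$$
The first sum on the right has $L_2(Z)$ norm $O(n^{1/p})$. For fixed $m$, the $z_J$ are independent and symmetric, and by (2.4) they have $L_2(Z)$ norm $O(2^{m\eta})$. Their sum therefore has norm $O((n/2^m)^{1/p}2^{m\eta})$. Summing this geometric progression proves the lemma. □

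The next lemma is our main tool. It adjoins new coordinates to a superreflexive space. One may think of $\mathcal L_i(S)$ as the set of linear predictions of coordinate $i$ that are correct at the points of $S$.

**Lemma 2.6:** *Let $Y$ and $E$ be superreflexive Banach spaces, let $I$ and $Q$ be sets, and let $K\ge1$. For $i\in I$ and finite $S\subseteq Q$, let $\mathcal L_i(S)$ be a set of linear operators $Y\to E$ of norm at most $K$, with $\mathcal L_i(S')\subseteq\mathcal L_i(S)$ whenever $S\subseteq S'$. Assume the following.*

(a) *For each $S$, at most $K(1+|S|)^K$ of the sets $\mathcal L_i(S)$ are empty.*

(b) *For each $y\in B_Y$ and $\lambda\in(0,1]$, there is $S$ with $|S|\le K\lambda^{-K}$ such that $\|Ly-L'y\|\le\lambda$ for all $i$ and all $L,L'\in\mathcal L_i(S)$.*

*Then there are a superreflexive space $X\subseteq Y\times E^I$, given by Theorem 2.4 with $Z=\ell_\rho(I;E)$ for some $\rho\in[2,\infty)$, and a constant $K'$ such that:*

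(i) *If $(y,w)\in B_X$, then $\|y\|\le K'$ and $\|w_i\|\le K'$ for all $i$.*

(ii) *If $q\in Q$, $w$ is bounded, and $w_i=Ly$ for all $i$ and all $L\in\mathcal L_i(\{q\})$, then $(y,w)\in X$ and $\|(y,w)\|\le K'(\|y\|+\sup_i\|w_i\|)$.*

(iii) *For each $(y,w)\in B_X$ and $\lambda\in(0,1]$, there are $S\subseteq Q$ and $J\subseteq I$, of size at most $K'\lambda^{-K'}$, such that $\|w_i-Ly\|\le\lambda$ whenever $i\notin J$ and $L\in\mathcal L_i(S)$.*

Proof: Choose one unit vector $y$ from each one-dimensional subspace of $Y$. Taking unions of the sets in (b), find $S_0(y)\subseteq S_1(y)\subseteq\cdots$ such that $S_m(y)$ works for $\lambda=2^{-m}$ and $|S_m(y)|\le2K2^{mK}$.

Fix $i$, and choose $L_m\in\mathcal L_i(S_m(y))$ whenever this set is nonempty. If it is empty for $m=0$, put $\Omega(y)_i=0$. If there is a last $m$ for which it is nonempty, put $\Omega(y)_i=L_my$. Otherwise the sequence $L_my$ is Cauchy, and we let $\Omega(y)_i$ be its limit. Finally, put $\Omega(ty)=t\,\Omega(y)$ for all real $t$, $S_m(ty)=S_m(y)$ for $t\neq0$, and $S_m(0)=\emptyset$. For every $y\in Y$ we then have
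$$\|\Omega(y)_i\|\le K\|y\|,\qquad\|\Omega(y)_i-Ly\|\le2^{-m}\|y\|\quad\text{for all }L\in\mathcal L_i(S_m(y)).\tag{2.5}$$
Put $\rho=K^2+1$.

**Claim 2.7:** *Let $z\in E^I$ satisfy $\|z_i\|\le c$ for all $i$. Suppose that for each $m$ there is a set $S'_m$ of size at most $6K2^{mK}$ such that $\|z_i\|\le c2^{-m}$ whenever $\mathcal L_i(S'_m)\ne\emptyset$. Then $\|z\|_{\ell_\rho(I;E)}\le C_Kc$.*

Proof (of Claim 2.7): By (a), the number of $i$ with $\|z_i\|>c2^{-m}$ is $O_K(2^{mK^2})$. Hence $\sum_i\|z_i\|^\rho$ is at most $O_K(c^\rho)\sum_{m\ge1}2^{mK^2-(m-1)\rho}$, and this series converges. □

Apply the claim to $z=\Omega(y+y')-\Omega(y)-\Omega(y')$, with
$$S'_m=S_m(y)\cup S_m(y')\cup S_m(y+y').$$
Any $L\in\mathcal L_i(S'_m)$ is linear and satisfies (2.5) for all three vectors. So the hypothesis holds with $c=2K(\|y\|+\|y'\|)$. This proves (2.4), and Theorem 2.4 gives $X$.

Part (i) follows from the first bound in (2.5). For (ii), apply the claim to $z=w-\Omega(y)$, with $S'_m=S_m(y)\cup\{q\}$. For (iii), take $S=S_m(y)$ for the least $m$ with $2^{-m}\|y\|\le\lambda/2$, and let
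$$J=\{i:\|w_i-\Omega(y)_i\|>\lambda/2\}.$$
This set has size $O(\lambda^{-\rho})$. □

**Lemma 2.8:** *Let $F$ be the class constructed above for $r(n)=n^{-\alpha}$, where $0<\alpha<1/2$. There are a superreflexive space $X$ with $\tau_n(X)=O(n^{1-\alpha})$ and bounded families $x_q\in X$, $\varphi_\pi\in X^*$ such that $f_\pi(q)=\varphi_\pi(x_q)$.*

Proof: Let $p=1/(1-\alpha)$, and let $E=\ell_p$ with basis $e_0,e_1,\dots$. Consider a line $\ell\subseteq Q_k$ of direction $i$. For $q\in\ell$ with $b_i(q)=(m,s)$, put $e(\ell,q)=e_0+s\,e_m$. If $\ell\subseteq D_\pi$, let $\psi_{\pi,\ell}\in E^*=\ell_{1/\alpha}$ have the constant $c$ of Lemma 2.1(c) in position $0$, the vector $a_i/N_k$ in positions $1,\dots,k$, and zeros elsewhere. Since $N_k\ge k^\alpha$, both vectors have norm at most $2$, and
$$\psi_{\pi,\ell}(e(\ell,q))=f_\pi(q).\tag{2.6}$$

We first adjoin a coordinate for each line. Use Lemma 2.6 with $Y=\ell_2(Q)$ and with $I$ the set of lines. Define
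$$L_{\ell,\emptyset}\,y=0,\qquad L_{\ell,\{q\}}\,y=y_q\,e(\ell,q)\quad(q\in\ell).$$
Let $\mathcal L_\ell(S)$ consist of those $L_{\ell,U}$ with $U\supseteq\ell\cap S$. This set is empty only if $|\ell\cap S|\ge2$, which happens for at most $|S|^2$ lines. For (b), take $S=\{q:|y_q|>\lambda/4\}$. If $\ell$ meets $S$, at most one operator is allowed. If it does not, every allowed value has norm at most $\lambda/2$.

We obtain a space $X_1$. Let $x^1_q=(\mathbf 1_q,w)$, where $w_\ell=e(\ell,q)$ if $q\in\ell$ and $w_\ell=0$ otherwise. By (ii), these vectors are bounded in $X_1$.

Next we adjoin a real coordinate for each $\pi$, using Lemma 2.6 with $Y=X_1$. For flats contained in $D_\pi$, define
$$L_{\pi,\emptyset}=0,\qquad L_{\pi,\{q\}}(y,w)=f_\pi(q)\,y_q,\qquad L_{\pi,\ell}(y,w)=\psi_{\pi,\ell}(w_\ell).$$
These functionals are uniformly bounded, by (i). Let $\mathcal L_\pi(S)$ consist of those $L_{\pi,U}$ with $U\supseteq D_\pi\cap S$. This set is empty only if $D_\pi\cap S$ lies in no flat, which happens for at most $|S|^3$ indices $\pi$.

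To check (b), let $(y,w)\in B_{X_1}$, and take $S_1$ and $J$ from (iii). Let $S$ consist of $S_1$, all $q$ with $|y_q|>\lambda$, and two points of each line in $J$. Its size is polynomial in $1/\lambda$. Put $U_0=D_\pi\cap S$. If $|U_0|\ge2$, at most one functional is allowed. Suppose instead that $|U_0|\le1$, and let $U\ne U_0$ be an allowed flat.

- If $U=\{q\}$, then $U_0=\emptyset$ and $q\notin S$. The values of $L_{\pi,U}$ and $L_{\pi,U_0}$ at $(y,w)$ differ by at most $\lambda$.
- If $U$ is a line $\ell$, then $\ell\cap S=U_0$. Hence $\ell\notin J$ and $\|w_\ell-L_{\ell,U_0}y\|\le\lambda$. By (2.6), the two values differ by at most $2\lambda$.

This proves (b) after rescaling $\lambda$.

Let $X$ be the resulting space, let $x_q=(x^1_q,(f_\pi(q))_\pi)$, and let $\varphi_\pi$ be the coordinate indexed by $\pi$. By (2.6), every $L\in\mathcal L_\pi(\{q\})$ satisfies $Lx^1_q=f_\pi(q)$. Both families are therefore bounded, by (i) and (ii).

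For $\rho\ge2$, the space $\ell_\rho(I;\ell_p)$ has type $p$ and $\ell_\rho(I)$ has type $2$. Since $\tau_n(\ell_2(Q))=\sqrt n$, two applications of Lemma 2.5 give $\tau_n(X)=O(n^{1/p})$. □

Proof (of Theorem 1.4): Take $X$ from Lemma 2.8, and let $K$ bound the norms of the $\varphi_\pi$. The closed convex hull of $K^{-1}B_X$ and the vectors $\pm x_q$ is the unit ball of an equivalent norm $\|\cdot\|$. In this norm, all $x_q$ and $\varphi_\pi$ have norm at most $1$.

Choose an equivalent uniformly convex norm $|\cdot|\le\|\cdot\|$, and $\eta>0$ with $(1+\eta)\delta<1$. Give $X$ the uniformly convex norm $(\|x\|^2+\eta^2|x|^2)^{1/2}$. Then
$$\Delta_n(L(X))\le2\tau_n(X)/n=O(n^{-\alpha}).$$
If $G$ $\delta$-approximates $L(X)$, then the functions $q\mapsto(1+\eta)\,g(x_q/(1+\eta))$, for $g\in G$, form a class that $(1+\eta)\delta$-approximates $F$. Theorem 1.2 gives the lower bound. □

For Theorem 1.5 we need a substitute for points and lines in an arbitrary class of finite Littlestone dimension. The layers below resemble the irreducible classes of [GGKM21], and the majority argument is the one used for $\epsilon$-good sets in [MS14].

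**Lemma 2.9:** *Let $F\subseteq\{0,1\}^Q$ have Littlestone dimension at most $d$. There are classes*
$$\{0,1\}^Q\supseteq G_0\supseteq G_1\supseteq\dots\supseteq G_{d+1}=\emptyset$$
*with $F\subseteq G_0$ such that the following hold for $0\le j\le d$.*

(a) *For each $h\in G_j\setminus G_{j+1}$, there is a set $U(h)$ of at most $2(d+1)^2$ points on which no other member of $G_j$ agrees with $h$.*

(b) *For each finite $S$, all but at most $(4d+4)^d(1+|S|)^d$ members of $G_j$ agree on $S$ with some member of $G_{j+1}$.*

Proof: Let $F[h,U]$ be the set of $f\in F$ that agree with $h$ on $U$. For $0\le j\le d+1$, put $k_j=2d+2-j$ and
$$H_j=\{h\in\{0,1\}^Q:\ \mathrm{Ldim}(F[h,U])\ge j\ \text{ whenever }|U|\le k_j\}.$$
Then $F\subseteq H_0$ and $H_{d+1}=\emptyset$. Let $G_j=\bigcup_{i\ge j}H_i$. We use the following observation twice.

(∗) If $|U|\le k_{j+1}$ and two distinct members of $H_j$ agree with $h$ on $U$, then $\mathrm{Ldim}(F[h,U])\ge j+1$.

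To see this, split $F[h,U]$ at a point where the two members differ. Both parts have dimension at least $j$, because $|U|+1\le k_j$.

For (a), choose for each $i$ with $j<i\le d+1$ a set $U_i$ with $|U_i|\le k_i$ and $\mathrm{Ldim}(F[h,U_i])<i$. No member of $H_i$ agrees with $h$ on $U_i$. By (∗), no other member of $H_j$ agrees with $h$ on $U_{j+1}$. Take $U(h)=\bigcup_iU_i$.

For (b), note that every member of $H_j$ agrees with some member of $F$ on any $d+1$ points. Hence $\mathrm{Ldim}(H_j)\le d$. By Theorem 1.1, $H_j$ has at most $(1+|S|)^d$ restrictions to $S$. Put $\epsilon=1/(4d+4)$. It is enough to show that a restriction shared by a finite set $V\subseteq H_j$ with $|V|>\epsilon^{-d}$ is also the restriction of a member of $H_{j+1}$.

As long as some point splits $V$ into two parts, each of size at least $\epsilon|V|$, replace $V$ by a part whose Littlestone dimension is smaller than that of $V$. This happens at most $d$ times, so at the end $|V|\ge2$. Let $h$ be the pointwise majority of the final $V$. At each point, fewer than $\epsilon|V|$ members differ from $h$. Some member does differ from $h$ somewhere, so $|V|>1/\epsilon\ge4$.

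On any $k_{j+1}\le2d+2$ points, at least half of the members of $V$, and hence at least two, agree with $h$. By (∗), $h\in H_{j+1}$. It has the given restriction to $S$, because every member of $V$ does. □

**Lemma 2.10:** *For $0\le j\le d+1$, there are a superreflexive Banach space $X_j$ of real functions on $G_j$ and a constant $K$ such that:*

1. *$|x(h)|\le K\|x\|$ for all $x\in X_j$ and $h\in G_j$.*
2. *For each $q\in Q$, the function $h\mapsto h(q)$ belongs to $X_j$ and has norm at most $K$.*
3. *For each $x\in B_{X_j}$ and $\lambda\in(0,1]$, there is $S$ with $|S|\le K\lambda^{-K}$ such that $|x(h)-x(h')|\le\lambda$ whenever $h,h'\in G_j$ agree on $S$.*

Proof: We use downward induction, starting with $X_{d+1}=\{0\}$. Given $X_{j+1}$, apply Lemma 2.6 with $Y=X_{j+1}$, $E=\mathbb R$ and $I=G_j\setminus G_{j+1}$. Let $\mathcal L_h(S)$ consist of the evaluations at those members of $G_{j+1}$ that agree with $h$ on $S$. Hypothesis (a) follows from Lemma 2.9(b), and hypothesis (b) follows from property 3 of $X_{j+1}$.

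Regard each pair $x=(y,w)$ as a function on $G_j$. This defines $X_j$. Properties 1 and 2 follow from (i) and (ii).

For property 3, take $S$ and $J$ from (iii) with accuracy $\lambda/3$. Enlarge $S$ so that it also witnesses property 3 for $y$ with accuracy $\lambda/3$. Then add to $J$ every $h\in I$ with $\mathcal L_h(S)=\emptyset$, and put
$$S'=S\cup\bigcup_{h\in J}U(h).$$
The sizes of all these sets are bounded by a fixed polynomial in $1/\lambda$.

Suppose that distinct $h_1,h_2\in G_j$ agree on $S'$. By Lemma 2.9(a), neither lies in $J$. So each $h_i$ agrees on $S$ with some $h_i'\in G_{j+1}$ such that $|x(h_i)-y(h_i')|\le\lambda/3$. Here we take $h_i'=h_i$ if $h_i\in G_{j+1}$. Since $h_1'$ and $h_2'$ agree on $S$, we conclude that $|x(h_1)-x(h_2)|\le\lambda$. □

Proof (of Theorem 1.5): Assume 1. Give $X_0$ an equivalent uniformly convex norm. Let $x_q$ be the function $h\mapsto h(q)$, and let $\varphi_f$ be evaluation at $f$. This gives 2.

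To pass from 2 to 3, use the vectors $(x_q,1)$ and the functionals $(2\varphi_f,-1)$ for the space $X\oplus_2\mathbb R$, and rescale.

Finally, assume 3, and consider a tree of depth $n$ in which every branch is realized by a member of $F$. Put the corresponding functional $\varphi_f$ at each leaf, and put at each internal node the midpoint of its two children. The point labeling a node shows that its children are at distance at least $2\gamma$. The space $X^*$ is superreflexive, so trees of this kind in $B_{X^*}$ have bounded depth [Jam72]. This gives 1. □

## 3. An application

We now apply these results to a question about the structure of uniformly convex spaces.

A space is *$\theta$-Hilbertian*, for $0<\theta<1$, if it is a complex interpolation space $(X_0,H)_\theta$ between some Banach space $X_0$ and a Hilbert space $H$. Pisier [Pis79] proved that superreflexive Banach lattices are of this form up to isomorphism. He asked whether every superreflexive space is isomorphic to a subspace of a quotient of a $\theta$-Hilbertian space.

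In [Pis10] he studied a necessary condition. Call an operator $M$ on an $L_2$ space *fully contractive* if it has norm at most $1$ on both $L_1$ and $L_\infty$. It then acts on $L_2(X)$ with norm $\|M\|_X\le1$, for every Banach space $X$. The space $X$ is *uniformly curved* if $\|M\|_X\to0$ whenever $M$ is fully contractive and its scalar $L_2$ norm $\|M\|$ tends to zero.

If $X$ is $\theta$-Hilbertian, interpolation gives $\|M\|_X\le\|M\|^\theta$. This bound passes to subspaces, quotients and ultraproducts, and, up to a constant, to isomorphic spaces. Pisier showed that uniformly curved spaces are superreflexive. To our knowledge, both the converse and his original question have remained open; see [LS21].

**Theorem 3.1:** *There is a separable uniformly convex Banach space that is not uniformly curved. In particular, it is not isomorphic to a subspace of a quotient of an ultraproduct of $\theta$-Hilbertian spaces, for any $\theta>0$.*

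Proof: Let $Q$ be the disjoint union of the projective planes over the prime fields, and let $F$ consist of the indicators of their lines. Two points lie on at most one line, so $\mathrm{Ldim}(F)\le2$. By Theorem 1.5, there are a uniformly convex space $X$ and families $x_q$, $\varphi_\ell$ of norm at most $K$ such that $\varphi_\ell(x_q)$ is $1$ when $q\in\ell$ and $0$ otherwise. We may replace $X$ by the closed span of the $x_q$, which is separable.

Consider the plane of order $p$. It has $m=p^2+p+1$ points and as many lines. Identify both sets with $[m]$, carrying the uniform measure, and define
$$(Mg)(\ell)=\frac12\Big(\frac1{p+1}\sum_{q\in\ell}g(q)-\frac1m\sum_qg(q)\Big).$$
This is half the difference of two doubly stochastic operators, so it is fully contractive. It annihilates constants. The incidence matrix $P$ satisfies $P^{\mathsf T}P=pI+\mathbf 1\mathbf 1^{\mathsf T}$, so
$$\|M\|=\frac{\sqrt p}{2(p+1)}\longrightarrow0.$$

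On the other hand, take $g(q)=x_q$. For every line $\ell$ of this plane,
$$\varphi_\ell\big((Mg)(\ell)\big)=\frac12\Big(1-\frac{p+1}m\Big)\ge\frac14.$$
Hence $\|M\|_X\ge1/(4K^2)$ for all $p$. □

For this class the space can also be written down directly, which gives a proof of Theorem 3.1 from Theorem 2.4 alone. Let $I$ be the set of lines, and fix an ordering of $Q$. For $y\in\ell_2(Q)$, let $\Omega(y)_\ell$ be the value of $y$ at the first point of $\ell$ where $|y|$ is largest.

**Lemma 3.2:** $\|\Omega(y+y')-\Omega(y)-\Omega(y')\|_{\ell_4(I)}\le6(\|y\|_2+\|y'\|_2)$.

Proof: Put $z=|y|+|y'|$. Let $q_\ell$ and $q'_\ell$ be points of $\ell$ carrying the largest and second largest values of $z$. If $x$ is one of $y$, $y'$ and $y+y'$, then
$$|\Omega(x)_\ell-x(q_\ell)|\le2z(q'_\ell).$$
Indeed, either $\Omega$ selects the point $q_\ell$, or both terms are at most $z(q'_\ell)$ in absolute value. So coordinate $\ell$ of the vector in the lemma is at most $6z(q'_\ell)$ in absolute value. The pair $(q_\ell,q'_\ell)$ determines $\ell$, and therefore
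$$\sum_\ell z(q'_\ell)^4\le\sum_\ell z(q_\ell)^2z(q'_\ell)^2\le\|z\|_2^4.\quad\square$$

The resulting twisted sum of $\ell_4(I)$ and $\ell_2(Q)$ is superreflexive. The vectors $x_q=(\mathbf 1_q,\Omega(\mathbf 1_q))$ and the functionals $\varphi_\ell(y,w)=w_\ell$ are bounded, and they represent the incidences. Since $\ell_2$ and $\ell_4$ are uniformly curved, it also follows that being uniformly curved is not a three-space property.

## 4. Conclusion

We have shown that a slow rate of uniform convergence can be inherited by every approximation of a class, and that this happens for every rate. Consequently, no integer valued dimension that bounds the rate of convergence is necessary for convergence, even after approximation. Polynomial rates of this kind occur for the linear functionals on a uniformly convex space.

The Banach space constructions use polynomial counting bounds, such as Sauer's, in a new way. If only polynomially many coordinates resist linear prediction at each accuracy, then the prediction errors lie in some $\ell_\rho$, and the coordinates can be adjoined by a twisted sum. This gave the characterization of the Littlestone dimension by margins, and the answer to Pisier's question.

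Three problems remain. First, the exponents in Lemma 2.10 grow at each step of the induction, and we do not know the best modulus of convexity that can be attained for Littlestone dimension $d$. Second, it would be interesting to know which classes of finite VC-dimension can be separated with a margin in a space of nontrivial type. Third, the hard distribution in Lemma 2.3 depends on the approximating class. We do not know whether a uniformly convergent class can always be approximated in the supremum norm by a class with rate $n^{-1/2}$ under one distribution that is fixed in advance.
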